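# The Time Resolution of Doubly Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A doubly functional graphical model attaches a conditional independence graph to each time point of $p$ random curves. Its selection theory assumes a minimum signal strength, which fails near every time at which an edge appears or vanishes. We ask how close to such times the graph can be recovered. We consider centred Gaussian curves of smoothness $\alpha\ge1/2$, observed fully or with noise at independent uniform times. The graphs have bounded degree, the changes of each edge are well separated, and edge strengths leave zero at least as fast as a power $\kappa\ge\alpha$. We determine, up to constants, the number of subjects needed for time resolution $\delta$, by a minimax lower bound and a matching estimator that uses the constants of the model class. For fully observed curves, the optimal method detects edges far weaker than $(\log p/n)^{1/2}$, which no method treating each time separately can do. If in addition $\kappa=\alpha$, the required sample size is of order $\log p+\log\log(1/\delta)$. The best resolution is then doubly exponentially small in $n$, although exact recovery remains impossible.

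*Some key words:* Change point; Functional precision matrix; Graph recovery; High-dimensional data; Minimax lower bound; Sparsely sampled functional data.

## 1. INTRODUCTION

Let $X(\cdot)=\{X_1(\cdot),\ldots,X_p(\cdot)\}^{\mathrm T}$ be a Gaussian process on $[0,1]$. Write $\Sigma(u)$ for the covariance matrix of $X(u)$ and $\Theta(u)=\Sigma(u)^{-1}$. The non-zero off-diagonal entries of $\Theta(u)$ form an edge set $E(u)$ that evolves with $u$. Qiao et al. (2020) introduced this doubly functional graphical model and estimated it from $n$ subjects, each observed at $T$ times per curve. For dense designs, their Theorem 2 gives exact recovery of $E(u)$, uniformly in $u$, when all non-zero entries of $\Theta(u)$ exceed a positive threshold.

Their conditions also make $\Theta(\cdot)$ continuous, and a continuous function cannot pass from zero to above a threshold without taking the values in between. If the signal condition holds uniformly in $u$, the graph is therefore constant. If it is read pointwise, the theorem leaves out a window around every change. Since the changes are the reason for using the model, we ask how short this window can be made.

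Suppose that an edge born at time $\tau$ has strength at least of order $(u-\tau)^\kappa$. Thresholding an estimator whose uniform error is $\epsilon$ leaves a window of width $\epsilon^{1/\kappa}$. Even with fully observed curves, a window of width $\delta$ then costs $\delta^{-2\kappa}\log p$ subjects. We show that this cost is unavoidable for methods that treat each time separately. However, the same subjects are followed over time, so the sampling errors at neighbouring times almost cancel. Increments of $\Theta(\cdot)$ can be estimated much more accurately than its values.

Our main result quantifies the gain. For curves of smoothness $\alpha\ge1/2$, and under the conditions in Section 3, the number of subjects that is necessary and sufficient for resolution $\delta$ is of order

$$
\Psi(\delta)\log p+I(\kappa=\alpha)\log\log(1/\delta), \tag{1}
$$

where

$$
\Psi(\delta)=\frac1{\delta^{2\kappa-2\alpha}}+\frac1{T\delta^{2\kappa+1}}+\frac1{T^2\delta^{2\kappa+\nu}},\qquad \nu=\frac\kappa\alpha\wedge\Big(1+\frac\kappa{2\alpha}\Big). \tag{2}
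$$

This covers every $T\ge2$, including full observation, which we write as $T=\infty$. The target is always the true graph, whereas for bounded $T$ the theory of Qiao et al. (2020) concerns the graph of the best linear predictors of the curves. For non-integer $\alpha>1$ and $\kappa>\alpha$, we also prove the lower bound within their spectral conditions, with the marginal covariance functions known.

Table 1 compares the result with thresholding at the uniform rate of Guo et al. (2025), who sharpened the concentration bounds of Qiao et al. (2020).

Table 1: *Time resolution for $\alpha=2$ and $p\ge n$, where $m=n/\log p$ is large.*

| | Bounded $T$, thresholding | Bounded $T$, minimax | $T=\infty$, thresholding | $T=\infty$, minimax |
|---|---|---|---|---|
| $\kappa=2$ | $m^{-1/6}$ | $m^{-1/5}$ | $m^{-1/4}$ | doubly exponentially small in $n$ |
| $\kappa=3$ | $m^{-1/9}$ | $m^{-2/15}$ | $m^{-1/6}$ | $m^{-1/2}$ |
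| $\kappa=4$ | $m^{-1/12}$ | $m^{-1/10}$ | $m^{-1/8}$ | $m^{-1/4}$ |

## 2. METHODOLOGY

### 2·1. *Notation*

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $|\cdot|_\infty$ denote the operator norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. Vector norms are written $|\cdot|_q$, and $e_j$ is the $j$th unit vector. The distance from a point to the empty set is taken to be one.

Fix $\alpha\ge1/2$ and put $r=\lceil\alpha\rceil-1$. For a map $F$ from an interval $B$ into a Banach space, and $0<h\le1$, let

$$
\|F\|_{B,h}=\sum_{q=0}^rh^q\sup_{u\in B}\|F^{(q)}(u)\|+h^\alpha\sup_{u\ne v\in B}\frac{\|F^{(r)}(u)-F^{(r)}(v)\|}{|u-v|^{\alpha-r}}.
$$

The Hölder norm is $\|F\|_\alpha=\|F\|_{[0,1],1}$. A random function is regarded as a map into $L_2(\mathrm{pr})$.

The knots of an interval $B$ are the midpoints of its $r+1$ equal subintervals. Let $\Pi_B$ be the orthogonal projection in $L_2(B)$ onto polynomials of degree at most $r$. Its kernel $\Pi_B(u,v)$, set to zero outside $B^2$, is bounded in absolute value by $(r+1)^2/|B|$.

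### 2·2. *Time resolution*

Let $X_i(\cdot)$ $(i=1,\ldots,n)$ be independent copies of the centred Gaussian process $X(\cdot)$, with $n,p\ge2$. For $2\le T<\infty$ we observe the times $U_{ijt}$ and the values

$$
Y_{ijt}=X_{ij}(U_{ijt})+\varepsilon_{ijt}\qquad(j=1,\ldots,p;\ t=1,\ldots,T).
$$

The times are uniform on $[0,1]$ and the errors are $N(0,\sigma^2)$ with $\sigma>0$. All times, errors and subjects are independent. When $T=\infty$ the curves are observed completely and without error, and $1/T=0$.

For $j\ne k$ let $Z_{jk}=\{u:\Theta_{jk}(u)=0\}$. The set $\mathcal T_{jk}$ of change times consists of the boundary points of $Z_{jk}$ in $(0,1)$. We measure the error of an estimator $\widehat E(\cdot)$ by

$$
d(\widehat E,E)=\sup\big\{\operatorname{dist}(u,\mathcal T_{jk}):u\in[0,1],\ (j,k)\in\widehat E(u)\,\triangle\,E(u)\big\},
$$

with $\sup\emptyset=0$. Thus $d(\widehat E,E)\le\delta$ means that each pair is classified correctly at all times further than $\delta$ from its own change times.

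### 2·3. *Estimation*

The estimator takes as inputs the resolution $\delta$ and the constants of Conditions 1–3 in Section 3. Among these, $K$ bounds $\|\Theta(u)\|_1$, $\ell$ bounds the spacing of the changes from below, and $\mu$ and $\kappa$ describe the growth of a new edge. Four tuning constants $c_0,b_0,h_0,C_0$ are specified in Section 2·4. Any quantity that is undefined for the data at hand is set to zero.

For a bounded kernel $\Lambda$ and nodes $l,m$, possibly equal, put $T_1=\lfloor T/2\rfloor$ and

$$
Q_{ilm}(\Lambda)=\frac1{T_1^2}\sum_{t=1}^{T_1}\sum_{t'=T_1+1}^{2T_1}\Lambda(U_{ilt},U_{imt'})Y_{ilt}Y_{imt'}.
$$

For $T=\infty$, use $Q_{ilm}(\Lambda)=\iint\Lambda(u,v)X_{il}(u)X_{im}(v)\,du\,dv$. We combine subjects by the median of means: divide them into blocks of a given size, discard any remainder, and take the median of the block averages.

For an interval $B$ of length $h$ and $z\in B$, define the pilot matrix $\widehat\Sigma_B(z)$ as follows. Its $(l,m)$th entry is the median of means of $Q_{ilm}(\Lambda)$ over $i\le n/2$, with $\Lambda(u,v)=\Pi_B(z,u)\Pi_B(z,v)$. The block size is $\lceil C_0\Phi(h)\rceil$, where

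$$
\Phi(h)=h^{-2\alpha}\{1+(Th)^{-2}\}.
$$

*Step 1.* We first locate the changes roughly. Partition $[0,1]$ into intervals $B$ of length $h_0$, with midpoints $z_B$. Following Cai et al. (2011), for $u\in B$ let $\widehat\theta_j(u)$ minimize $|\theta|_1$ subject to

$$
|\widehat\Sigma_B(z_B)\theta-e_j|_\infty\le\lambda,\qquad\lambda=\mu b_0^\kappa/(8K).
$$

For $j<k$, take the set of $u$ at which the $k$th entry of $\widehat\theta_j(u)$ has absolute value at most $\mu b_0^\kappa/2$. Delete its components of length less than $\ell$ and call the result $\widehat Z_{jk}=\widehat Z_{kj}$. Let $\widehat S_j=\{j\}\cup\{k\ne j:\widehat Z_{jk}\ne[0,1]\}$.

*Step 2.* We next estimate local differences of $\Theta_{jk}$. For a location $x$ and a scale $b$, define

$$
w(u)=\frac1b\sum_{q=0}^{r+1}(-1)^q\binom{r+1}qI(x-qb\le u<x-qb+b),\qquad D_b(x)=\int w\,\Theta_{jk}. \tag{3}
$$

This is an $(r+1)$th difference of local averages, so $w$ annihilates polynomials of degree at most $r$. Cover the support of $w$ by cells of length $h$ in one of two ways.

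- Case A, $\kappa<2\alpha$. Use one cell centred at $x$, with $h=c_0b^{\kappa/\alpha-1}$, and put $N=1$.
- Case B, $\kappa\ge2\alpha$. Divide each of the $r+2$ intervals in (3) into $N=\lceil c_0^{-1}b^{1-\kappa/(2\alpha)}\rceil$ cells, so that $h=b/N$.

In both cases $bh\asymp b^\nu$. Let $\Pi=\sum_B\Pi_B$, summed over the cells, and

$$
\Lambda(u,v)=\{w(u)+w(v)\}\Pi(u,v)-\int w(z)\Pi(z,u)\Pi(z,v)\,dz. \tag{4}
$$

Put $S=\widehat S_j$. On each cell $B$, let $A(\cdot)$ be the matrix polynomial of degree at most $r$ that equals $[\{\widehat\Sigma_B(z)\}_{SS}]^{-1}$ at every knot $z$. Write $a=Ae_j$, $\tilde a=Ae_k$ and $\Lambda_{lm}(u,v)=\Lambda(u,v)a_l(u)\tilde a_m(v)$. The estimate $\widehat D_b(x)$ is the median of means of

$$
\Gamma_i=\int w\,(a_k+\tilde a_j)-\sum_{l,m\in S}Q_{ilm}(\Lambda_{lm}) \tag{5}
$$

over $i>n/2$, with block size $\lceil C_0\Psi(b)\rceil$.

*Step 3.* Finally, we refine each change time. Let $\mathcal B=\{b_0/2,b_0/4,\ldots,b_*\}$, where $\delta/2<b_*\le\delta$, and put $\mu_1=\mu/\{3(\kappa+1)(r+2)\}$. Start from a right endpoint $\widehat\tau\in(0,1)$ of a component of $\widehat Z_{jk}$. For each $b\in\mathcal B$ in decreasing order, replace $\widehat\tau$ by

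$$
\min\big\{x\in b\mathbb Z:\ |x-\widehat\tau|\le3b,\ |\widehat D_b(x)|>\mu_1b^\kappa\big\}. \tag{6}
$$

Left endpoints are refined in the same way after reversing time. We declare the edge $(j,k)$ absent on the intervals with the refined endpoints, and present elsewhere.

### 2·4. *Selection of tuning parameters*

We choose $c_0\le\ell$ small, then $b_0$ small, then $h_0$ small with $1/h_0$ an integer, and finally $C_0$ large. In particular, we require $(r+6)b_0\le\ell/4$. In Case A we also require $h\ge2(r+1)b$ for all $b\le b_0$, so that the cell contains the support of $w$. The other requirements appear in the proofs. None involves $n$, $p$, $T$ or $\delta$. The estimator serves to show that the lower bound is attained, and we do not study data-driven tuning.

### 2·5. *Relationship to relevant work*

Zhou et al. (2010) estimate smoothly varying graphs, and Kolar & Xing (2012) locate jumps in a graph. Their observations are independent over time, so errors at neighbouring times do not cancel. In regression with independent errors, Raimondo (1998) and Mallik et al. (2013) study the location of a cusp and of a departure from a baseline. Their exponent $1/(2\kappa+1)$ corresponds to the middle term of (2).

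The closest precedents for fast localization from replicated curves are the point of impact models of McKeague & Sen (2010) and Kneip et al. (2016). The latter also take differences within curves. In those models the singularity is inherited from the covariance of the predictor, and roughness helps. Here the singularity belongs to the graph, and smoothness helps.

Several ingredients of our estimator are known. Formula (5) is a local version of the one-step correction for precision matrices used by Janková & van de Geer (2015). The kernel (4) is a Boolean sum of projections (Gordon, 1971), and exploits the product smoothness of covariance functions emphasized by Cai & Yuan (2010). For the median of means, see Lugosi & Mendelson (2019). The lower bounds use the usual reduction to multiple testing (Tsybakov, 2009).

## 3. THEORY

Let $\mathcal P$ be the class of centred $p$-variate Gaussian processes satisfying the following conditions, with fixed $\alpha\ge1/2$, $\kappa\ge\alpha$, $0<\ell\le1$ and $L,K,\mu>0$.

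*Condition 1.* For every $j$, $\|X_j\|_\alpha\le L$.

*Condition 2.* For every $u$, $\Sigma(u)$ is invertible and $\|\Theta(u)\|_1\le K$.

*Condition 3.* For every $j\ne k$: (i) each component of $Z_{jk}$ and of its complement has length at least $\ell$; (ii) $|\Theta_{jk}(u)|\ge\mu\{\operatorname{dist}(u,Z_{jk})\wedge\ell\}^\kappa$ for all $u$.

Condition 1 involves only the marginal covariance functions. The value $\alpha=1/2$ allows Ornstein–Uhlenbeck curves, and $\alpha=1$ allows curves with a bounded mean-square derivative. Condition 3 replaces the minimum signal strength by a growth requirement that a changing graph can meet. Lemma 2 below shows that the conditions imply bounded degree and $\|\Theta_{jk}\|_\alpha\le C$. An edge therefore cannot leave an interval of zeros faster than a multiple of $|u-\tau|^\alpha$, so $\kappa=\alpha$ is the sharpest possible entry.

Throughout, $c$, $C$ and $\delta_0$ are positive constants depending only on $\alpha,\kappa,L,K,\mu,\ell$ and $\sigma$.

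**THEOREM 1.** *For $2\le T\le\infty$ and $0<\delta\le\delta_0$, the estimator of Section 2·3 satisfies*

$$
\sup_{\mathcal P}\mathrm{pr}\{d(\widehat E,E)>\delta\}\le Cp^2\big[\exp\{-cn/\Psi(\delta)\}+I(\kappa=\alpha)\log(1/\delta)\exp(-cn)\big].
$$

We say that an estimator has resolution $\delta$ on a class if $\mathrm{pr}\{d(\widehat E,E)\le\delta\}\ge3/4$ for every member of the class. For $T=\infty$, we call an estimator cross-sectional if, for each $u$, $\widehat E(u)$ depends on the data only through the $n$ vectors $X_i(u)$. The method of Qiao et al. (2020) has this form when its reconstruction of the curves is exact.

**THEOREM 2.** *Suppose that $L\ge2$, $K\ge2$, $\ell\le1/4$ and $\mu\le\mu_0$, where $\mu_0>0$ depends only on $\alpha$ and $\kappa$. Let $0<\delta\le\delta_0$.*

*(i) For $2\le T\le\infty$, any estimator with resolution $\delta$ on $\mathcal P$ requires*

$$
n\ge c\{\Psi(\delta)\log p+I(\kappa=\alpha)\log\log(1/\delta)\}.
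$$

*(ii) For $T=\infty$, any cross-sectional estimator with resolution $\delta$ on $\mathcal P$ requires $n\ge c\,\delta^{-2\kappa}\log p$.*

Theorems 1 and 2 establish (1). The lower bound diverges as $\delta\to0$, so no finite sample gives exact recovery uniformly over $\mathcal P$. Let $\delta^*$ be the infimum of the resolutions attainable on $\mathcal P$ with $n$ subjects.

**COROLLARY 1.** *Suppose that the constants satisfy the assumptions of Theorem 2 and that $n\ge C\log p$.*

*(i) If $\kappa>\alpha$, then*

$$
\delta^*\asymp\Big(\frac{\log p}n\Big)^{1/(2\kappa-2\alpha)}+\Big(\frac{\log p}{nT}\Big)^{1/(2\kappa+1)}+\Big(\frac{\log p}{nT^2}\Big)^{1/(2\kappa+\nu)}.
$$

*(ii) If $\kappa=\alpha$ and $T=\infty$, then $\exp(-e^{Cn})\le\delta^*\le\exp(-e^{cn})$.*

*(iii) If $\kappa=\alpha$, $T<\infty$ and $n\ge C\log\log(2T)$, then $\delta^*\asymp\{\log p/(nT)\}^{1/(2\alpha+1)}$.*

We make three remarks. First, the terms in (i) arise from variation between subjects, from noisy sampling of one curve, and from sampling the two curves at different times. The exponent of the last term changes form at $\kappa=2\alpha$. Below that value, the least favourable dependence joins a short feature of one curve to a long feature of the other. Above it, the dependence is spread over many short features of both.

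Second, when $T=\infty$ and $\kappa>\alpha$, edges are classified correctly at times when their strength may be as small as $(\log p/n)^{\kappa/(2\kappa-2\alpha)}$. This is polynomially below the level $(\log p/n)^{1/2}$ at which cross-sectional methods stop.

Third, for $\kappa=\alpha$ there is no polynomial sampling frequency beyond which the curves may be treated as fully observed. For example, take $\alpha=\kappa=1$, so that edges enter linearly. The resolution $\{\log p/(nT)\}^{1/3}$ keeps improving until $T$ is doubly exponential in $n$.

One might hope that assumptions on the principal components would allow a better rate. Let $\phi_1=1$, $\phi_l(u)=2^{1/2}\cos\{(l-1)\pi u\}$ for $l\ge2$, and

$$
C^*(u,v)=\sum_{l\ge1}l^{-\beta}\phi_l(u)\phi_l(v),\qquad\beta=2\alpha+1.
$$

For $\alpha>1$ this kernel has uniformly bounded continuous eigenfunctions, eigenvalue gaps of order $l^{-\beta-1}$ and bounded second derivatives. It thus meets Conditions 3(ii)–(iv) and 6 of Qiao et al. (2020).

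**THEOREM 3.** *Let $\alpha>1$ be a non-integer and let $\kappa>\alpha$. Suppose that $K\ge2$ and $\ell\le1/4$, and that $L$ is large enough and $\mu$ small enough in terms of $\alpha$ and $\kappa$. Then both conclusions of Theorem 2 hold on the subclass of $\mathcal P$ in which every curve has the known covariance function $C^*$.*

On this subclass, even exact knowledge of all eigenvalues and eigenfunctions leaves (1) unchanged. All our rates treat the class constants, and hence the degree, as fixed. We do not determine the optimal dependence on them.

## A. TECHNICAL PROOFS

### A·1. *Preliminary lemmas*

**LEMMA 1.** *Let $B\subseteq[0,1]$ have length $h$, and let $h'\in\{h,1\}$. The following hold with $C$ depending only on $\alpha$.*

*(i) For any bilinear product of norm at most one, $\|FG\|_{B,h'}\le C\|F\|_{B,h'}\|G\|_{B,h'}$.*

*(ii) Suppose that $\|F\|_{B,1}\le M$. Let $P$ be either $\Pi_BF$ or a polynomial of degree at most $r$ with $\|F-P\|\le Mh^\alpha$ at the knots. Then $\|F-P\|_{B,h}\le CMh^\alpha$ and $\|P\|_{B,1}\le CM$.*

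*(iii) If $w$ in (3) is supported in $B$, then $\|\int wF\|\le C(b/h')^\alpha\|F\|_{B,h'}$.*

*Proof.* Part (i) follows from Leibniz's rule, since for $q<r$ the $(\alpha-r)$-Hölder seminorm of $F^{(q)}$ is at most $h^{1+r-\alpha}\sup_B\|F^{(q+1)}\|$.

For (ii), a Taylor polynomial $P_0$ of degree $r$ satisfies $\|F-P_0\|_{B,h}\le CMh^\alpha$. In both cases $\|P-P_0\|\le CMh^\alpha$ at the knots; for the projection, use $P-P_0=\Pi_B(F-P_0)$. Lagrange's formula bounds the $q$th derivative of $P-P_0$ by $CMh^{\alpha-q}$ for $q\le r$, and its $r$th derivative is constant. Both claims follow.

For (iii), subtract the Taylor polynomial at $x$ and use $\int|w|\le2^{r+1}$. □

We apply (i) to matrix products, to covariances, and to multiplication from $L_4(\mathrm{pr})\times L_4(\mathrm{pr})$ to $L_2(\mathrm{pr})$. For centred Gaussian variables the $L_4$ norm is $3^{1/4}$ times the $L_2$ norm.

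**LEMMA 2.** *Let $S=S_j=\{k:\Theta_{jk}\not\equiv0\}$ and $\Omega(u)=\Sigma_{SS}(u)^{-1}$. Then $|S|\le C$, $\|\Omega(u)\|\le K$ and $\|\Omega\|_\alpha\le C$. Moreover, $\Omega_{jk}=\Theta_{jk}$ for $k\in S$.*

*Proof.* If $k\in S\setminus\{j\}$, Condition 3 gives an interval of length $\ell/2$ on which $|\Theta_{jk}|\ge\mu(\ell/4)^\kappa$. Since $\sum_k\int|\Theta_{jk}|\le K$, the size of $S$ is bounded.

The smallest eigenvalue of $\Sigma_{SS}(u)$ is at least that of $\Sigma(u)$, and hence at least $1/K$. Inversion has bounded derivatives of every fixed order on the convex set of such matrices. Lemma 1(i) gives $\|\Sigma_{SS}\|_\alpha\le C$, so $\|\Omega\|_\alpha\le C$. Finally, the $j$th column of $\Theta(u)$ is supported on $S$, so $\Sigma_{SS}\Theta_{Sj}=e_j$. □

**LEMMA 3.** *We have $E\{Q_{ilm}(\Lambda)\mid X_i\}=\iint\Lambda(u,v)X_{il}(u)X_{im}(v)\,du\,dv$, and*

$$
E[\operatorname{var}\{Q_{ilm}(\Lambda)\mid X_i\}]\le\frac CT\Big\{\int\Big(\int|\Lambda|\,dv\Big)^2du+\int\Big(\int|\Lambda|\,du\Big)^2dv\Big\}+\frac C{T^2}\iint\Lambda^2.
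$$

*Proof.* The mean is immediate, as is the case $T=\infty$. Given $X_i$, two summands sharing neither $t$ nor $t'$ are independent. At most $T_1^3$ ordered pairs of summands share only $t$, and their conditional covariance is at most

$$
\int\{X_{il}(u)^2+\sigma^2\}\Big\{\int\Lambda(u,v)X_{im}(v)\,dv\Big\}^2du.
$$

Pairs sharing only $t'$ are treated symmetrically. Each of the $T_1^2$ summands has conditional variance at most $\iint\Lambda^2\{X_{il}(u)^2+\sigma^2\}\{X_{im}(v)^2+\sigma^2\}$. Divide by $T_1^4$ and take expectations, using the Cauchy–Schwarz and Minkowski inequalities and the bounded fourth moments of the curves. □

We also need the standard bound for the median of means. Suppose that $n'$ independent, identically distributed variables have variance at most $v$, and that the block size is $q\ge4v/\eta^2$. Each block average misses the mean by more than $\eta$ with probability at most $1/4$. Hoeffding's inequality for the number of such blocks gives

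$$
\mathrm{pr}(|\text{median of means}-\text{mean}|>\eta)\le\exp(-\lfloor n'/q\rfloor/8)\le2\exp\{-n'/(8q)\}. \tag{A1}
$$

**LEMMA 4.** *There is a constant $C_1$, depending only on $\alpha$ and $L$, with the following property. If $C_0$ is large enough, then for every interval $B\subseteq[0,1]$ of length $h$, every $z\in B$ and all $l,m$,*

$$
\mathrm{pr}\big[|\{\widehat\Sigma_B(z)\}_{lm}-\Sigma_{lm}(z)|>C_1h^\alpha\big]\le2\exp\{-cn/\Phi(h)\}.
$$

*Proof.* The variables being combined have mean $\operatorname{cov}\{\Pi_BX_l(z),\Pi_BX_m(z)\}$. By Lemma 1(ii), this is within $CL^2h^\alpha$ of $\Sigma_{lm}(z)$. By Lemma 3, their variance is at most $C\{1+(Th)^{-1}+(Th)^{-2}\}\le Ch^{2\alpha}\Phi(h)$. Apply (A1) with $\eta=h^\alpha$. □

### A·2. *Concentration of the estimated differences*

**LEMMA 5.** *Let $\tau\in\mathcal T_{jk}$, $b\le b_0$ and $|x-\tau|\le5b$. If $\widehat D_b(x)$ is computed with the true set $S=S_j$, then*

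$$
\mathrm{pr}\{|\widehat D_b(x)-D_b(x)|>\mu_1b^\kappa\}\le C\exp\{-cn/\Psi(b)\}.
$$

*Proof.* Since $\tau\in[\ell,1-\ell]$, all cells lie in $[0,1]$. We treat the pilot, the bias and the variance in turn.

(i) *The pilot.* Let $\mathcal G$ be the event that the error in Lemma 4 is at most $C_1h^\alpha$ for all cells, all knots and all $l,m\in S$. We claim that

$$
\Phi(h)\log(2N)\le C\Psi(b). \tag{A2}
$$

In Case A, $h^{-2\alpha}\asymp b^{2\alpha-2\kappa}$ and $h^{-2}\le(bh)^{-1}\asymp b^{-\nu}$, which gives (A2). In Case B, $h^{2\alpha}\asymp b^\kappa$, so

$$
h^{-2\alpha}\asymp N^{-2\alpha}b^{2\alpha-2\kappa},\qquad T^{-2}h^{-2\alpha-2}\asymp bh^{2\alpha-1}\,T^{-2}b^{-2\kappa-\nu}.
$$

Now (A2) follows from $\alpha\ge1/2$ and $\log(2N)\le C\log(1/b)$.

A union bound gives $\mathrm{pr}(\mathcal G^c)\le CN(2N)^{-y}$ with $y=cn/\Psi(b)$. Hence $\mathrm{pr}(\mathcal G^c)\le C2^{-y}$, this bound being trivial when $y<1$.

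For the rest of the proof, condition on the first half of the subjects and assume that $\mathcal G$ holds. Since $h\le c_0$ is small, the pilot submatrices are invertible and their inverses are within $Ch^\alpha$ of $\Omega$ at the knots. By Lemmas 1(ii) and 2, on every cell,

$$
\|A-\Omega\|_{B,h}\le Ch^\alpha,\qquad\|A\|_{B,1}\le C.
$$

For a subject in the second half, put $R=a^{\mathrm T}X_S$ and $\widetilde R=\tilde a^{\mathrm T}X_S$. These are Gaussian, and Lemma 1 gives

$$
\|R\|_{B,1}+\|\widetilde R\|_{B,1}\le C,\qquad\|\Delta\|_{B,h}\le Ch^{2\alpha},\qquad\text{where }\Delta=(R-\Pi R)(\widetilde R-\Pi\widetilde R).
$$

The constants in the last two displays do not depend on the tuning constants.

(ii) *The bias.* By (4), $\iint\Lambda(u,v)R(u)\widetilde R(v)\,du\,dv=\int w(R\widetilde R-\Delta)$. Therefore

$$
E(\Gamma_i\mid X_i)=\int w(a_k+\tilde a_j)-\int wR\widetilde R+\int w\Delta. \tag{A3}
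$$

Let $\Delta_0=(a-\Omega e_j)^{\mathrm T}\Sigma_{SS}(\tilde a-\Omega e_k)$, so that $\|\Delta_0\|_{B,h}\le Ch^{2\alpha}$. Expanding this product and using Lemma 2 gives

$$
\Theta_{jk}=a_k+\tilde a_j-E(R\widetilde R)+\Delta_0.
$$

Hence $E(\Gamma_i)-D_b(x)=\int w\{E(\Delta)-\Delta_0\}$.

Any $F$ with $\|F\|_{B,h}\le Ch^{2\alpha}$ on every cell satisfies

$$
\Big\|\int wF\Big\|\le Cc_0^\alpha b^\kappa. \tag{A4}
$$

In Case A this holds because Lemma 1(iii) gives the bound $C(bh)^\alpha$. In Case B the supremum bound gives $Ch^{2\alpha}\le Cc_0^{2\alpha}b^\kappa$. The constant in (A4) does not depend on $c_0$, so we can fix $c_0$ to make the absolute bias at most $\mu_1b^\kappa/2$.

(iii) *The variance.* By (A4), the last term in (A3) has $L_2$ norm at most $Cb^\kappa\le Cb^\alpha$. In Case A, Lemma 1(i) and (iii) bound the norm of $\int wR\widetilde R$ by $Cb^\alpha$. In Case B, replace $a$ and $\tilde a$ by $\Omega e_j$ and $\Omega e_k$. This changes the integral by at most $Ch^\alpha\le Cb^\alpha$ in $L_2$, and the same argument then applies on $[0,1]$. Thus

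$$
\operatorname{var}\{E(\Gamma_i\mid X_i)\}\le Cb^{2\alpha}.
$$

In Case A, $\Lambda$ is supported on $B^2$, where $|\Lambda(u,v)|\le Ch^{-1}\{|w(u)|+|w(v)|+h^{-1}\}$, and $h\ge b$. In Case B, $w$ is constant on cells, so $\Lambda(u,v)=w(u)\Pi(u,v)$. Since $\int w^2\le C/b$, in both cases

$$
\int\Big(\int|\Lambda|\,dv\Big)^2du\le\frac Cb,\qquad\iint\Lambda^2\le\frac C{bh}.
$$

The kernel $\Lambda$ is symmetric, and $a$, $\tilde a$ and $|S|$ are bounded. Lemma 3 therefore yields

$$
\operatorname{var}(\Gamma_i)\le C\Big(b^{2\alpha}+\frac1{Tb}+\frac1{T^2bh}\Big)\le Cb^{2\kappa}\Psi(b).
$$

For $C_0$ large enough, (A1) applies with $\eta=\mu_1b^\kappa/2$. Together with (i) and (ii), this proves the lemma. □

### A·3. *Proof of Theorem 1*

Take $\delta_0\le b_0/2$. We first consider Step 1. The entries of $\Sigma(\cdot)$ are uniformly Hölder of order $1/2$. By Lemma 4, we can fix $h_0$ so that, with probability at least $1-Cp^2e^{-cn}$,

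$$
|\widehat\Sigma_B(z_B)-\Sigma(u)|_\infty\le\lambda/K\qquad\text{for all }B\text{ and all }u\in B.
$$

On this event $\Theta(u)e_j$ is feasible, so $|\widehat\theta_j(u)|_1\le K$ and

$$
|\widehat\theta_j(u)-\Theta(u)e_j|_\infty\le K|\Sigma(u)\widehat\theta_j(u)-e_j|_\infty\le2K\lambda=\mu b_0^\kappa/4.
$$

By Condition 3(ii), the thresholded set contains $Z_{jk}$ and lies in its open $b_0$-neighbourhood. Since $2b_0<\ell$, each of its components either contains exactly one component of $Z_{jk}$ or has length at most $b_0$. The latter components are deleted. Thus $\widehat S_j=S_j$, and the endpoints of $\widehat Z_{jk}$ in $(0,1)$ correspond one to one with the change times, with errors at most $b_0$.

Next, suppose also that $|\widehat D_b(x)-D_b(x)|\le\mu_1b^\kappa$ for every pair, every change time $\tau$ of that pair, every $b\in\mathcal B$ and every $x\in b\mathbb Z$ with $|x-\tau|\le5b$. For left endpoints this is understood after reversing time. The collection is deterministic and has at most $Cp^2$ members per scale. By Lemma 5, the additional probability of failure is at most

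$$
Cp^2\sum_{b\in\mathcal B}\exp\{-cn/\Psi(b)\}. \tag{A5}
$$

Let $\tau$ be the right endpoint of a component of $Z_{jk}$, and assume inductively that $|\widehat\tau-\tau|\le2b$ before the update at scale $b$. Put $x_0=b\lfloor\tau/b\rfloor$. The points examined in (6) lie within $5b$ of $\tau$ and include $x_0$ and $x_0+b$. For an examined point $x\le x_0-b$, the support of $w$ lies in $[\tau-\ell,\tau]$. Hence $D_b(x)=0$, and $x$ is not selected.

On $(\tau,\tau+\ell/2]$, the function $\Theta_{jk}$ has constant sign and absolute value at least $\mu(u-\tau)^\kappa$. From (3),

$$
|D_b(x_0+b)+(r+1)D_b(x_0)|=\Big|\frac1b\int_{x_0+b}^{x_0+2b}\Theta_{jk}\Big|\ge\frac{\mu b^\kappa}{\kappa+1}.
$$

At least one of $|D_b(x_0)|$ and $|D_b(x_0+b)|$ is therefore $3\mu_1b^\kappa$ or more. So (6) returns $x_0$ or $x_0+b$, and the new error is at most $b$. By induction, all final errors are at most $b_*\le\delta$, which gives $d(\widehat E,E)\le\delta$.

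It remains to bound (A5). Write $\Psi_1,\Psi_2,\Psi_3$ for the terms in (2). Omitting any that vanish,

$$
\exp\{-cn/\Psi(b)\}\le\sum_{q=1}^3\exp[-cn/\{3\Psi_q(b)\}].
$$

Put $y=cn/\{3\Psi(b_*)\}$, which is of order $n/\Psi(\delta)$. We may assume that $y\ge1$, since otherwise the theorem is trivial. A term $\Psi_q$ proportional to $b^{-\gamma}$ with $\gamma>0$ contributes at most $\sum_{m\ge0}\exp(-2^{\gamma m}y)\le Ce^{-y}$ to the sum over $b$. The only other possibility is $\Psi_1=1$, which occurs when $\kappa=\alpha$. It contributes $|\mathcal B|e^{-cn/3}\le C\log(1/\delta)e^{-cn/3}$. □

### A·4. *Proof of Theorem 2*

Fix an even function $\psi:\mathbb R\to[0,1]$ that is infinitely differentiable on $(-1,1)$ and equals one on $[-1/2,1/2]$. We require $\psi(t)\ge(1-|t|)_+^\kappa$, with equality for $|t|\ge3/4$. Put

$$
\psi_h(u)=\psi\{(u-1/2)/h\},\qquad f_0(u)=\psi(2u-2).
$$

Since $\kappa\ge\alpha$, we have $\|h^\alpha\psi_h\|_\alpha\le C$ for $h\le1$. The function $f_0$ vanishes on $[0,1/2]$ and is at least $(u-1/2)_+^\kappa$ on $[0,1]$.

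For vector-valued functions $f$ and $g$, consider the pair of curves

$$
X_1=W_1+\eta(\xi_0f_0+\xi^{\mathrm T}f),\qquad X_2=W_2+\eta(\zeta_0+\zeta^{\mathrm T}g). \tag{A6}
$$

Here $W_1,W_2,\xi_0,\zeta_0$ are standard normal variables and $\xi,\zeta$ are standard normal vectors, all jointly Gaussian. They are independent except that $\operatorname{cov}(\xi_0,\zeta_0)=1/2$ and $\operatorname{cov}(\xi,\zeta)=P$, where $\|P\|\le1/2$. The null model has $P=0$. An alternative at scale $b\le1/4$ is a choice of $P$ for which

$$
f^{\mathrm T}Pg=b^\kappa\psi_b/2. \tag{A7}
$$

**LEMMA 6.** *Suppose that $\|(f_0,f)\|_\alpha$ and $\|(1,g)\|_\alpha$, computed with the Euclidean norm, are at most $C_*$, and that $0<\eta\le1/(2C_*)$. Then the null and alternative models satisfy Conditions 1–3 with $L=K=2$, $\ell=1/4$ and $\mu=3^{-\kappa}\eta^2/6$. The edge is born at $1/2$ under the null and at $1/2-b$ under the alternative.*

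*Proof.* We have $\|X_j\|_\alpha\le3/2$, $1\le\Sigma_{jj}\le3/2$ and $0\le\Sigma_{12}\le1/8$. Inverting the $2\times2$ matrix gives $\|\Theta\|_1<2$ and $|\Theta_{12}|\ge\Sigma_{12}/3$, and shows that $\Theta_{12}$ and $\Sigma_{12}$ have the same zeros.

Under the null, $\Sigma_{12}=\eta^2f_0/2$. Under the alternative, $\Sigma_{12}=\eta^2(f_0+b^\kappa\psi_b)/2$, which vanishes up to $\tau=1/2-b$. The function $f_0+b^\kappa\psi_b$ is at least $(u-\tau)^\kappa$ on $[\tau,1/2]$, at least $b^\kappa$ on $[1/2,(1+b)/2]$, and at least $(u-1/2)^\kappa$ afterwards. In each range it is at least $3^{-\kappa}(u-\tau)^\kappa$. □

**LEMMA 7.** *Let $G_f=\int ff^{\mathrm T}$ and $G_g=\int gg^{\mathrm T}$. For the observations on one subject, the Kullback–Leibler divergence of the alternative from the null satisfies*

$$
\mathrm{KL}\le\|P\|_F^2\,\big(1\wedge T\|G_f\|/\sigma^2\big)\big(1\wedge T\|G_g\|/\sigma^2\big).
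$$

*Proof.* Consider two jointly Gaussian standard normal vectors with cross-covariance $H$, where $\|H\|\le1/2$. Their divergence from independence is $-\frac12\log\det(I-HH^{\mathrm T})\le\|H\|_F^2$. Revealing all the variables in (A6) therefore proves the result for $T=\infty$.

For finite $T$, reveal only $W_1,W_2,\xi_0,\zeta_0$, which cannot decrease the divergence, and subtract their contributions. Let $F$ and $G$ have rows $f(U_{i1t})^{\mathrm T}/\sigma$ and $g(U_{i2t})^{\mathrm T}/\sigma$. Given the times, the two remaining observation vectors, once standardized, have cross-covariance

$$
H=(I+FF^{\mathrm T})^{-1/2}FPG^{\mathrm T}(I+GG^{\mathrm T})^{-1/2}.
$$

We have $\|H\|\le1/2$ and $\|H\|_F^2=\operatorname{tr}(M_FPM_GP^{\mathrm T})$, where $M_F=F^{\mathrm T}(I+FF^{\mathrm T})^{-1}F$ and $M_G$ is defined likewise. The two designs are independent, so

$$
E(\|H\|_F^2)\le\|P\|_F^2\,\|E(M_F)\|\,\|E(M_G)\|.
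$$

Finally, $M_F\preceq I$, $M_F\preceq F^{\mathrm T}F$ and $E(F^{\mathrm T}F)=TG_f/\sigma^2$. The same bounds hold for $G$. □

*Reduction to testing.* Form $\lfloor p/2\rfloor$ independent pairs as in (A6). If $p$ is odd, add an independent copy of $X_1$. Under hypothesis $0$ all pairs are null. Under each of hypotheses $1,\ldots,M$, exactly one pair follows an alternative.

In the constructions below, any two hypotheses assign to some pair birth times at least $4\delta$ apart. At the midpoint of those times, no estimate can be correct for both. Hence the success events $\mathcal A_m=\{d(\widehat E,E_m)\le\delta\}$ are disjoint.

If the estimator has resolution $\delta$, some $m\ge1$ has $\mathrm{pr}_0(\mathcal A_m)\le1/(4M)$, while $\mathrm{pr}_m(\mathcal A_m)\ge3/4$. The data processing inequality gives

$$
n\,\mathrm{KL}\ge\tfrac34\log(4M)-\log2\ge\tfrac14\log(4M). \tag{A8}
$$

We use four constructions. In the first three, $b=4\delta$ and $M=\lfloor p/2\rfloor$, so $4M\ge p$. Each satisfies (A7) and the assumption of Lemma 6, with $C_*$ depending only on $\alpha$ and $\kappa$.

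(a) *The first two terms of $\Psi$.* Take the scalars $f=b^\alpha\psi_b$, $g=1$ and $P=b^{\kappa-\alpha}/2$. Lemma 7 gives

$$
\mathrm{KL}\le C\big(b^{2\kappa-2\alpha}\wedge Tb^{2\kappa+1}\big).
$$

By (A8), $n\ge c\{\Psi_1(\delta)+\Psi_2(\delta)\}\log p$. If $\kappa=\alpha$ or $T=\infty$, then $\Psi_3\le\Psi_2$, so the third term is covered as well.

(b) *The third term when $\alpha<\kappa<2\alpha$.* Let $h=b^{\kappa/\alpha-1}$. For small $\delta_0$ we have $2b\le h\le1/4$, so $\psi_h=1$ on the support of $\psi_b$. Take $f=b^\alpha\psi_b$, $g=h^\alpha\psi_h$ and $P=1/2$. Then

$$
\mathrm{KL}\le CT^2(bh)^{2\alpha+1}=CT^2b^{2\kappa+\nu}.
$$

(c) *The third term when $\kappa\ge2\alpha$.* Let $h=b^{\kappa/(2\alpha)}\le b$. Choose an infinitely differentiable $\chi$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}\chi(t-m)^2=1$. For the at most $5b/h$ integers $m$ with $|mh-1/2|\le2b$, put

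$$
g_m(u)=h^\alpha\chi(u/h-m),\qquad f_m=\psi_bg_m,
$$

and take $P=I/2$. Then (A7) holds. Each coordinate has bounded Hölder norm, and each point lies in at most three supports, so $\|f\|_\alpha+\|g\|_\alpha\le C$. The matrices $G_f$ and $G_g$ are tridiagonal, with entries bounded by $Ch^{2\alpha+1}$. Hence

$$
\mathrm{KL}\le C(b/h)T^2h^{4\alpha+2}=CT^2b^{2\kappa+\nu}.
$$

In both (b) and (c), (A8) gives $n\ge c\Psi_3(\delta)\log p$.

(d) *The iterated logarithm when $\kappa=\alpha$.* Let $b_m=2^{m+1}\delta$ for $m=1,\ldots,J$, where $J$ is the largest index with $b_J\le1/4$. Thus $J\asymp\log(1/\delta)$. Take $f_m=b_m^\alpha\psi_{b_m}$ and the scalar $g=1$. The choice $P=e_m/2$ is an alternative at scale $b_m$, with $\mathrm{KL}\le1/4$.

We must check that $\|f\|_\alpha$ is bounded independently of $J$. First, $\sum_mf_m^2\le\sum_mb_m^{2\alpha}\le C$. Next, $f_m$ varies only on the set $\{u:b_m/2<|u-1/2|<b_m\}$, and these sets are disjoint.

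If $r\ge1$, then for $1\le q\le r$ the vector $f^{(q)}(u)$ has at most one non-zero coordinate. The difference $f^{(r)}(u)-f^{(r)}(v)$ has at most two. The bounds for single coordinates therefore suffice.

If $r=0$, let $d_m$ be the length of the part of $[b_m/2,b_m]$ lying between $|u-1/2|$ and $|v-1/2|$. Then $|f_m(u)-f_m(v)|\le Cd_m^\alpha$ and $\sum_md_m\le|u-v|$. Since $2\alpha\ge1$,

$$
|f(u)-f(v)|_2^2\le C\sum_md_m^{2\alpha}\le C|u-v|^{2\alpha}.
$$

We may thus use all $M=J\lfloor p/2\rfloor$ alternatives. Then (A8) gives $n\ge\log(pJ)\ge c\log\log(1/\delta)$. Combining (a)–(d) proves part (i).

For part (ii), use construction (a) and the time $u_*=(1-b)/2$, which is at distance $2\delta$ from every change time. The sets $E_m(u_*)$ are distinct, and an estimator with resolution $\delta$ identifies the correct one with probability at least $3/4$. For a cross-sectional estimator, (A8) therefore holds with the divergence between the laws of $X(u_*)$. These laws have equal variances. All correlations vanish under the null, and under an alternative the single non-zero correlation is at most $b^\kappa/2$. The divergence is at most $b^{2\kappa}$, which proves (ii). □

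### A·5. *Proof of Theorem 3*

Put $\|F\|_*^2=\sum_ll^\beta\langle F,\phi_l\rangle^2$. We claim that in constructions (a)–(c),

$$
\|z_0f_0+z^{\mathrm T}f\|_*+\|z_0+z^{\mathrm T}g\|_*\le C_2(z_0^2+|z|_2^2)^{1/2}, \tag{A9}
$$

where $C_2$ depends only on $\alpha$ and $\kappa$.

The function $\psi$ is compactly supported and smooth apart from two singularities of the form $t_+^\kappa$. Its Fourier transform is therefore $O\{(1+|x|)^{-\kappa-1}\}$. For $h\le1/2$ it follows that $|\langle h^\alpha\psi_h,\phi_l\rangle|\le Ch^{\alpha+1}(1+lh)^{-\kappa-1}$. Since $\kappa>\alpha$,

$$
\|h^\alpha\psi_h\|_*^2\le Ch\sum_{l\ge1}(1+lh)^{2\alpha-2\kappa-1}\le C.
$$

Both $\psi(2u-2)$ and $\phi_l(u)$ are symmetric about $u=1$. Hence $\langle f_0,\phi_l\rangle=O(l^{-\kappa-1})$ and $\|f_0\|_*<\infty$. Also $\|1\|_*=1$. This proves (A9) for (a) and (b).

For (c), let $q=\lceil\alpha+1/2\rceil$. As $\alpha>1$, we have $q<2\alpha\le\kappa$, so $\psi$ has $q$ continuous derivatives. Let $F$ be $z^{\mathrm T}f$ or $z^{\mathrm T}g$. For small $\delta_0$ it is supported inside $(0,1)$, and the bounded overlap of the supports gives

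$$
\int F^2\le Ch^\beta|z|_2^2,\qquad\int\{F^{(q)}\}^2\le Ch^{\beta-2q}|z|_2^2.
$$

Split the sum defining $\|F\|_*^2$ at $l=1/h$, and integrate by parts $q$ times in the upper part. Since $2q\ge\beta$, Bessel's inequality gives

$$
\|F\|_*^2\le h^{-\beta}\int F^2+Ch^{2q-\beta}\int\{F^{(q)}\}^2\le C|z|_2^2.
$$

This completes the proof of (A9).

For $\varphi\in L_2[0,1]$, the Cauchy–Schwarz inequality gives $\langle\varphi,F\rangle^2\le\|F\|_*^2\iint\varphi(u)C^*(u,v)\varphi(v)\,du\,dv$. Maximize over unit vectors $(z_0,z)$ in (A9). For $\eta\le1/C_2$, it follows that both

$$
C^*(u,v)-\eta^2\{f_0(u)f_0(v)+f(u)^{\mathrm T}f(v)\}\quad\text{and}\quad C^*(u,v)-\eta^2\{1+g(u)^{\mathrm T}g(v)\}
$$

are covariance functions. In (A6), replace $W_1$ and $W_2$ by independent centred Gaussian processes with these covariances. Every curve then has covariance $C^*$ under every hypothesis.

Condition 1 holds for large $L$. Indeed, $0<\alpha-r<1$ implies $\sum_ll^{2r-\beta}<\infty$ and

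$$
\sum_ll^{2r-\beta}(1\wedge l^2|u-v|^2)\le C|u-v|^{2(\alpha-r)}.
$$

Moreover, $1\le C^*(u,u)\le1+2\sum_{l\ge2}l^{-3}<3/2$, and $\Sigma_{12}$ is unchanged. Taking also $\eta\le1/(2C_*)$, the verification of Conditions 2 and 3 in Lemma 6 still applies. Lemma 7 uses only that $W_1$ and $W_2$ are independent of the other variables and have the same law under all hypotheses. The rest of the proof of Theorem 2 is unchanged. □

### A·6. *Proof of Corollary 1*

By Theorems 1 and 2, a resolution $\delta\le\delta_0$ is attainable when $n$ exceeds a large multiple of (1), and is unattainable when $n$ is below a small multiple of (1). The assumption $n\ge C\log p$ ensures that the values of $\delta$ considered below are at most $\delta_0$.

If $\kappa>\alpha$, every non-zero term of $\Psi$ is a negative power of $\delta$. Solving $\Psi_q(\delta)\asymp n/\log p$ for each term gives (i). If $\kappa=\alpha$, then $\nu=1$ and $\Psi(\delta)\asymp1+T^{-1}\delta^{-2\alpha-1}$. For $T=\infty$, (1) becomes $\log p+\log\log(1/\delta)$, which gives (ii).

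For (iii), the lower bound follows from $\Psi_2$. For the upper bound, take $\delta$ to be a large multiple of $\{\log p/(nT)\}^{1/(2\alpha+1)}$. Then

$$
\log\log(1/\delta)\le\log\log(2nT)\le\log\log(2T)+\log(1+\log n),
$$

which is a small multiple of $n$ under the stated assumptions. □
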